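\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{{\rm d}}
\newcommand{\DD}{{\rm D}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nb}{N_{\rm bil}}
\newcommand{\Nl}{N_{\rm lin}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE Koopman Models of Forced Hybrid Limit-Cycling Systems: Impact Times and the Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
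The natural observable space of a hybrid limit-cycling system is built from its vector field, so an input can break it. We determine what this costs in the dimension of a Koopman model. The systems are real-analytic, with transversal impacts, invertible resets, bounded inputs, and an exponentially stable unforced cycle. Suppose that the phase response fails to be smooth across each guard. Then the least dimension of a bilinear model that predicts a smooth immersion of the glued state space to accuracy $\varepsilon$, over a sufficiently long fixed horizon, is $\varepsilon^{-d/k+o(1)}$. Here $d$ is the number of state coordinates that can be recovered locally from impact times, and $k$ is the order at which the input breaks the gluing. The lower bound holds for every predictor that is linear in a fixed dictionary, and for arbitrarily weak forcing. An integrate-and-fire neuron with $n$ states, affine dynamics, and an affine reset has exponent $n$.
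\end{abstract}

\section{Introduction}
Walking machines, spiking neurons, and switched circuits oscillate by alternating between a flow and a reset. When the resets are invertible, the modes of such a system can be glued into a single manifold, the \emph{hybrifold}, on which the flow is smooth \cite{simic,burden}. Katayama and Susuki \cite{ks} characterized the observables that are smooth on the hybrifold. Using \cite{kr}, they obtained Koopman eigenfunctions and a finite-dimensional linear embedding under nonresonance and spectral spread conditions. For an unforced oscillator, the resets are thus no obstacle to an exact linear model.

The observable space of \cite{ks} has a feature with no counterpart in the smooth theory: its definition involves the vector field. An input changes that field and may violate the gluing conditions. In this paper, we ask how many observables a Koopman model of accuracy $\varepsilon$ needs once the oscillator is forced, and which properties of the oscillator decide this number.

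For smooth control systems, approximation by bilinear models is classical \cite{krener,sussmann76}. Error bounds for particular dictionaries are given in \cite{zz} and surveyed in \cite{overview}, and exact linear embeddings in discrete time are characterized in \cite{shang}. Kolmogorov widths have been used to estimate reachable sets \cite{zuyev} and to bound Koopman projection errors in terms of Sobolev regularity and the state dimension \cite{scaling}. Widths are also known to decay slowly for transported discontinuities \cite{or}. For hybrid systems, Koopman models with inputs have been learned and used for control \cite{bakker,oneill}, continuous nonlinear embeddings without inputs are constructed in \cite{teng}, and phase response curves are known to jump at resets \cite{shirasaka,park}. We know of no earlier matching upper and lower bounds on the dimension of Koopman models of a forced hybrid system.

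Our answer involves two indices of a real-analytic system with transversal impacts, invertible resets, and bounded executions. The \emph{gluing order} $k$ measures how well the input vector fields match across the reset. The \emph{timing rank} $d$ is the rank of the impact times as functions of the initial state. We first construct bilinear models of dimension at most $\varepsilon^{-d/k-o(1)}$. We then prove that every dictionary needs at least $c\varepsilon^{-d/k}$ elements to predict an immersion over a long enough horizon, provided that the unforced cycle is exponentially stable and its phase response is nonsmooth across each guard. Both bounds apply to each individual system. The state dimension $n$ affects the exponent only through the inequality $d\le n$.

Section~\ref{sec:system} describes the systems, and Section~\ref{sec:indices} defines $k$ and $d$. The main theorems are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:quoted} states two results from the literature, and Appendix~\ref{app:proofs} contains the proofs.

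\section{Forced Hybrid Limit-Cycling Systems}
\label{sec:system}
We add an input to the model of \cite{burden,ks} and take all data to be real-analytic. A \emph{forced hybrid system} $H=(J,M,F,B,G,R)$ consists of the following:
\begin{itemize}
\item $J$ is a finite, cyclically ordered set of modes;
\item $M=\amalg_{j}M^{(j)}$, where $M^{(j)}$ is a connected $n$-dimensional manifold with analytic boundary, relatively closed in an open subset $\hat M^{(j)}$ of its own copy of $\RR^n$;
\item $F$ and the columns $B_1,\dots,B_p$ of $B$ are analytic vector fields on $\hat M=\amalg_j\hat M^{(j)}$;
\item $\partial M^{(j)}$ is the disjoint union of two relatively closed hypersurfaces $G^{(j)}$ and $Z^{(j)}$, the guard $G^{(j)}$ is connected, and $G=\amalg_jG^{(j)}$;
\item $R$ is an analytic diffeomorphism from each $G^{(j)}$ onto an open subset of $Z^{(j+1)}$.
\end{itemize}
An \emph{input} is a piecewise continuous function $u:[0,\infty)\to[-1,1]^p$. Put $F_v=F+Bv$. An execution solves $\dot x=F_{u(t)}(x)$ and is reset by $R$ whenever it reaches $G$. We call this event an \emph{impact}.

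\begin{assumption}
\label{a:trans}
For every $v\in[-1,1]^p$, the field $F_v$ points strictly outward on each $G^{(j)}$ and strictly inward on each $Z^{(j)}$.
\end{assumption}
\begin{assumption}
\label{a:bounded}
For each compact $K\subset M$, the executions from $K$ under all inputs exist for all time, stay in one compact set $K_1\subset M$, and have uniformly bounded waiting times to the next impact.
\end{assumption}
\begin{assumption}
\label{a:cycle}
For $u=0$, the Poincar\'e map $P$ of $G^{(1)}$ has a globally attracting fixed point $z^*$, and $\DD P(z^*)$ has spectral radius less than one.
\end{assumption}

These assumptions describe the usual situation near an exponentially stable hybrid cycle with transversal impacts. They hold in a thin tube around the cycle, given by a sublevel set of a Lyapunov function, whenever $B$ is small enough.

We write $\varphi^u_t(x)$ for the execution from $x$ and $\sigma^u_m(x)$ for the time of its $m$-th impact. Thus $\sigma_1^0$ is the time-to-impact map of \cite{burden,ks}. The flow of $F_{u(\cdot)}$ in $\hat M$ from time $s$ to time $t$, without resets, is $\psi^u_{s,t}$, and $\psi^u_t=\psi^u_{0,t}$.

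The unforced flow extends the reset to a neighborhood of the guard. Let $W\subset\hat M$ be a thin two-sided collar of $G$ made of short orbit segments of $F$. On $W$, define analytic maps $g$ and $\Phi$ by
\begin{equation}
\label{eq:Phi}
g(\psi^0_s(z))=s,\quad \Phi(\psi^0_s(z))=\psi^0_s(R(z)),\quad z\in G.
\end{equation}
Then $\Phi$ is a diffeomorphism onto its image, $\DD\Phi F=F\circ\Phi$, and $W\cap M=\{g\le0\}$. Up to the reflection $s\mapsto-s$, it is the map $\Psi$ of \cite{ks}. We choose $W$ so thin that the Lie derivative $L_{F_v}g$ is positive on it for all $v\in[-1,1]^p$. We also shrink $\hat M$ to the union of $M$, $W$, and a collar of $\amalg_jZ^{(j)}$ that contains $\Phi(W)$ and is disjoint from $W$. The set $W^+=\{x\in W: g(x)\ge0\}$ is then closed in $\hat M$.

\section{Gluing Order and Timing Rank}
\label{sec:indices}
Let $\tilde C^l(M)$ consist of the functions $f\in C^l(M)$ such that $f$ and $f\circ\Phi$ have the same derivatives up to order $l$ on $G$. These are the $C^l$ functions on the hybrifold of the unforced system, so this is the observable space of \cite[Theorem 1]{ks}. The forced Koopman operators are $U^u_tf=f\circ\varphi^u_t$.

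The first index compares $B$ on the two sides of the reset.
\begin{definition}
Let $\Delta=\DD\Phi\,B-B\circ\Phi$ on $W$. The \emph{gluing order} $k\ge1$ is the largest integer such that $\Delta=g^{k-1}\Delta_0$ with $\Delta_0$ analytic. If $\Delta\equiv0$, we set $k=\infty$.
\end{definition}
For $f\in\tilde C^\infty(M)$, extended smoothly to $\hat M$, the chain rule gives
\begin{equation}
\label{eq:mismatch}
L_Bf-(L_Bf)\circ\Phi=(\dd f\circ\Phi)\,\Delta+O(|g|^\infty).
\end{equation}
Hence $k$ is the least integer for which some $L_{B_i}$ fails to map $\tilde C^\infty(M)$ into $\tilde C^{k-1}(M)$. In particular, $k=\infty$ exactly when all the $L_{B_i}$ preserve $\tilde C^\infty(M)$.

For the second index, call an input \emph{trigonometric} if it is a finite sum of constants and sinusoids with $\|u\|_\infty<1$. By transversality, $\sigma^u_m(x)$ is then analytic in $x$ and in the coefficients of $u$.
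\begin{definition}
The \emph{timing rank} is
\[
d=\max\ \rank\big(\dd\sigma^u_1(x),\dots,\dd\sigma^u_m(x)\big),
\]
where the maximum is over $x\in\inte M$, $m\ge1$, and trigonometric inputs $u$.
\end{definition}
We have $1\le d\le n$. The timing rank is the analogue of the observability rank \cite{hk} when only impact times are measured, as in reconstruction from interspike intervals \cite{sauer}. By analyticity, neither $d$ nor $k$ changes when $B$ is multiplied by a constant in $(0,1]$.

\begin{remark}
Under Assumptions~\ref{a:trans}--\ref{a:cycle}, let $\tau_G$ be the unforced return time to $G^{(1)}$. The time and place of the first impact on $G^{(1)}$ are local coordinates, and the later return times are $\tau_G\circ P^l$. Therefore
\[
d\ge1+\rank\big\{\dd\tau_G(z^*)\,\DD P(z^*)^l:\ l\ge0\big\}.
\]
So $d=n$ whenever the pair $(\dd\tau_G(z^*),\DD P(z^*))$ passes the Kalman observability test.
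\end{remark}

We also need trajectories that jump at the wrong times. A \emph{scheduled trajectory} follows $F_{u(\cdot)}$ in $\hat M$ and jumps by $\Phi$ at prescribed times $s<t_1<\dots<t_m<t$, where $m\ge0$. Its endpoint map is
\begin{equation}
\label{eq:X}
X=\psi^u_{t_m,t}\circ\Phi\circ\dots\circ\Phi\circ\psi^u_{s,t_1}.
\end{equation}
We call $g\circ X$, on the open set where it is defined, a \emph{guard function}.
\begin{lemma}
\label{lem:rank}
Under Assumptions~\ref{a:trans} and \ref{a:bounded}, and with sufficiently thin collars, the differentials of all guard functions defined at a point of $\hat M$ span a space of dimension at most $d$.
\end{lemma}

Under Assumption~\ref{a:cycle}, the unforced cycle has a period $\tau$ and an asymptotic phase $\Theta:M\to\RR/\tau\mathbb Z$. The phase satisfies $L_F\Theta=1$ and is smooth on the hybrifold; this requires no nonresonance condition \cite{kr}. The eigenfunction $\phi_{\ii\omega}$ of \cite{ks} is $\ee^{\ii\omega\Theta}$, with $\omega=2\pi/\tau$. The row vector $L_B\Theta$ is the \emph{phase response}.
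\begin{assumption}
\label{a:prc}
For each $j\in J$, the phase response $L_B\Theta$ violates the gluing conditions of $\tilde C^\infty(M)$ at some point of $G^{(j)}$.
\end{assumption}
With one mode and one input, this says that $L_B\phi_{\ii\omega}\notin\tilde C^\infty(M)$. It holds if the usual phase response curve, or one of its derivatives, jumps at each impact of the cycle. By \eqref{eq:mismatch}, it implies $k<\infty$. Its role is to make the whole timing rank visible in a single late impact.
\begin{lemma}
\label{lem:tilt}
Under Assumptions~\ref{a:trans}--\ref{a:prc}, let $O\subset\inte M$ be open and nonempty, and let $j\in J$. There exist $x_0\in O$, an integer $m$, and smooth inputs $u_\vartheta=\bar u+\sum_{i=1}^d\vartheta_i\zeta_i$, with $\|\bar u\|_\infty<1$, compactly supported $\zeta_i$, and $\vartheta$ near $0$, such that the $m$-th impact from $x_0$ is on $G^{(j)}$ and
\[
\rank\ \partial_x\partial_\vartheta\,\sigma_m^{u_\vartheta}(x)\big|_{(x_0,0)}=d.
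\]
\end{lemma}

\section{Dimension of Koopman Models}
\label{sec:main}
Fix a compact set $K\subset M$ with nonempty interior, a horizon $T>0$, and an output $f:M\to\RR^{n_y}$ with components in $\tilde C^\infty(M)$.
\begin{definition}
A \emph{bilinear model} of dimension $N$ consists of a continuous map $E:K\to\RR^N$ and constant matrices $A_0,\dots,A_p,\mathsf C$, which define
\begin{equation}
\label{eq:model}
\dot{\mathbf z}=\Big(A_0+\sum_{l=1}^pu_l(t)A_l\Big)\mathbf z,\qquad\mathbf z(0)=E(x).
\end{equation}
Let $\Nb(\varepsilon)$ be the least dimension of such a model with $|\mathsf C\mathbf z(t)-U^u_tf(x)|\le\varepsilon$ for all $x\in K$, $t\in[0,T]$, and inputs $u$.
\end{definition}
\begin{definition}
Let $\Nl(\varepsilon)$ be the least dimension of a subspace of $L^2(K)$ that lies within distance $\varepsilon$ of every component of $U^u_tf$, for all $t\in[0,T]$ and inputs $u$. Lebesgue measure on $K$ is normalized to one.
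\end{definition}
Taking the span of the components of $E$ shows that $\Nl\le\Nb$. In the same way, $\Nl$ bounds from below the size of any predictor that is linear in a fixed dictionary. This includes linear, switched, and parameter-varying Koopman models. The dictionary may be discontinuous, and the coefficients may depend arbitrarily on $t$ and on the entire input.

\begin{theorem}
\label{thm:upper}
Let $H$ satisfy Assumptions~\ref{a:trans} and \ref{a:bounded}. For every $\delta>0$ there is a constant $C=C(H,K,T,f,\delta)$ such that
\[
\Nb(\varepsilon)\le C\varepsilon^{-d/k-\delta},\qquad0<\varepsilon<1,
\]
where $d/k=0$ if $k=\infty$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $H$ satisfy Assumptions~\ref{a:trans}--\ref{a:prc}, and let $f$ be an immersion. There are $T_0,c>0$ such that, for $T\ge T_0$ and all small $\varepsilon>0$,
\[
\Nl(\varepsilon)\ge c\,\varepsilon^{-d/k}.
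\]
If Assumptions~\ref{a:cycle} and \ref{a:prc} are replaced by the condition $k<\infty$, the same statement holds with $1/k$ in place of $d/k$.
\end{theorem}

Together, the theorems give the following answer to our question.
\begin{corollary}
\label{cor:main}
Let $H$ satisfy Assumptions~\ref{a:trans} and \ref{a:bounded}, and let $f$ be an immersion.
\begin{enumerate}
\item $\Nb(\varepsilon)=\varepsilon^{-o(1)}$ for every horizon if and only if all the $L_{B_i}$ preserve $\tilde C^\infty(M)$.
\item If Assumptions~\ref{a:cycle} and \ref{a:prc} also hold, then for every sufficiently large $T$,
\[
\lim_{\varepsilon\to0}\frac{\log\Nb(\varepsilon)}{\log(1/\varepsilon)}
=\lim_{\varepsilon\to0}\frac{\log\Nl(\varepsilon)}{\log(1/\varepsilon)}=\frac dk .
\]
\end{enumerate}
\end{corollary}

The mechanism is that an impact samples the input. Adding an oscillation of frequency $1/h$ near the $m$-th impact leaves in the output a ripple of size $h^k$ and phase $\sigma^u_m(x)/h$. By Lemma~\ref{lem:tilt}, the slow part of the input can move the gradient of this phase in $d$ directions. This produces about $h^{-d}$ nearly orthogonal ripples, and a dictionary of accuracy well below $h^k$ must resolve them all.

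For the upper bound, we let the reset occur at a random depth of at most $h$ beyond the guard. This costs $O(h^k)$ and gives a linear equation with smooth coefficients. Replacing forced jumps by random ones is a known device \cite{abate}. The solutions vary rapidly only through guard functions. Lemma~\ref{lem:rank} and a quantitative Sard theorem then confine them, to any polynomial accuracy, to a space of dimension $h^{-d-o(1)}$. The rank of the guard functions need not be constant for this argument.

\section{Examples}
\label{sec:examples}
\subsection{A Planar Oscillator}
The example of \cite{ks} has $F=(-x_1,-2x_2)$, guard $x_1=1$, and $R(1,x_2)=(2,x_2+1)$. Its phase is $\Theta=-\ln x_1$ modulo $\ln2$, and $\phi_\nu=x_2-x_1^2/3$ is an eigenfunction. We take
\[
M=\{1\le x_1\le2,\ |\phi_\nu|<1/4\}
\]
and the immersion $f=({\rm Re}\,\phi_{\ii\omega},{\rm Im}\,\phi_{\ii\omega},\phi_\nu)$. Without input, $f$ obeys an exact linear model of dimension three. Since $L_F\phi_\nu=-2\phi_\nu$, Assumptions~\ref{a:trans}--\ref{a:cycle} hold for the fields $B$ below when the gain $\mu>0$ is small.

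Here $g=-\ln x_1$ and $\Phi(x)=(2x_1,x_2+x_1^2)$. For $B=(0,\mu)$ we get $\Delta=0$, and $(f,1)$ obeys an exact bilinear model. For $B=(\mu b,0)$ we get
\[
\Delta=\mu\,(2b-b\circ\Phi,\ 2x_1b).
\]
Let $b_k=(x_1-1)^{k-1}(2-x_1)^k$. For both $b=b_k$ and $b=x_2b_k$, the gluing order is $k$. The first component of $\Delta$ vanishes on $G$ to order exactly $k-1$, so Assumption~\ref{a:prc} holds.

If $b=b_k$, the impact times depend on $x_1$ alone, so $d=1$. If $b=x_2b_k$, then $\dd g$ and $\dd L_Bg$ are independent at points near $G$ with $x_1>1$. Both lie in the span in Lemma~\ref{lem:rank}, as one sees by differentiating $g\circ\psi^v_t$ at $t=0$. Hence $d=2$. For large $T$ we obtain
\[
\begin{array}{c|ccc}
B&(0,\mu)&(\mu b_k,0)&(\mu x_2b_k,0)\\\hline
\rule{0pt}{2.6ex}\Nb(\varepsilon)&\le4&\varepsilon^{-1/k+o(1)}&\varepsilon^{-2/k+o(1)}
\end{array}
\]
although the unforced system is the same in all three cases.

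\subsection{An Integrate-and-Fire Neuron}
Consider a neuron with $n-1$ adaptation currents,
\[
\dot x_1=2-x_1-\eta\sum_{i=2}^nx_i+\mu u,\qquad\dot x_i=-i\,x_i\quad(i\ge2).
\]
When $x_1=1$, the reset sets $x_1$ to $0$ and adds $1$ to the other coordinates. For $\eta=0$, there is an unforced cycle with multipliers $2^{-2},\dots,2^{-n}$. Its phase response $\mu/(2-x_1)$ jumps from $\mu$ to $\mu/2$. Stability and the jump persist for small $\eta>0$. So Assumptions~\ref{a:trans}--\ref{a:prc} hold in a thin tube for small $\mu>0$, and $k=1$.

Suppose that a first variation of the unforced cycle changes no impact time. Its first component then vanishes just before and just after each impact. Its other components are $c_i\ee^{-it}$, with time measured from the first impact. Variation of constants over the successive periods gives
\[
\sum_{i=2}^nc_i\,\ee^{-il\tau}\int_0^\tau\ee^{(1-i)s}\,\dd s=0,\qquad l=0,1,\dots
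\]
This Vandermonde system forces all $c_i=0$, so the variation is zero and $d=n$. Predicting an immersion over a long horizon therefore takes $\varepsilon^{-n+o(1)}$ observables, although the vector field, the guard, and the reset are all affine.

\section{Conclusion}
\label{sec:conclusion}
For analytic hybrid limit-cycling systems satisfying Assumptions~\ref{a:trans}--\ref{a:prc}, we found that predicting an immersion over a long fixed horizon requires Koopman models of dimension $\varepsilon^{-d/k+o(1)}$. Time-invariant bilinear models attain this exponent, and no predictor that is linear in a dictionary improves it. When $k<\infty$ but Assumption~\ref{a:prc} fails, our bounds only place the exponent between $1/k$ and $d/k$. We have not tracked the dependence of the constants on $T$. The lower bound uses a linear read-out and inputs with frequencies of order $\varepsilon^{-1/k}$, so nonlinear decoders and band-limited inputs remain to be studied.

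\appendices
\section{Two Results from the Literature}
\label{app:quoted}
The first is a case of the quantitative Sard theorem \cite{yomdin}; see also \cite[Ch.~9]{yc}.
\begin{proposition}
\label{prop:yomdin}
Let $\Gamma$ be a $C^r$ map from a closed ball in $\RR^n$ to $\RR^{n'}$, with $\rank\DD\Gamma\le d\le n$ everywhere. For $0<\eta\le1$, its image can be covered by $C\eta^{-d-(n-d)/r}$ balls of radius $\eta$. The constant depends only on $n,n',r$, the radius of the domain, and a bound on $\|\Gamma\|_{C^r}$.
\end{proposition}
The second is the oscillatory integral estimate of \cite{hormander}.
\begin{proposition}
\label{prop:hormander}
Let $S(x,\vartheta)$ be real and smooth near $(x_0,0)\in\RR^n\times\RR^r$, with $\rank\partial_x\partial_\vartheta S(x_0,0)=r$. For sufficiently small neighborhoods $O$ of $x_0$ and $O'$ of $0$, there is $C$ such that
\[
\int_{O'}\Big|\int_Ow(x)\,\ee^{-\ii S(x,\vartheta)/h}\,\dd x\Big|^2\dd\vartheta\le Ch^r\|w\|_{L^2(O)}^2
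\]
for all $w\in L^2(O)$ and $0<h\le1$.
\end{proposition}
The usual statement has $n=r$. The case $n>r$ follows by freezing $n-r$ coordinates of $x$ and applying the Cauchy--Schwarz inequality in them.

\section{Proofs}
\label{app:proofs}
\subsection{Preliminaries}
Moving the time of a jump changes a scheduled trajectory according to
\begin{equation}
\label{eq:move}
\frac{\dd}{\dd s}\,\psi^u_{s,t}\big(\Phi(x(s))\big)=\DD\psi^u_{s,t}\,\Delta(x(s))\,u(s),
\end{equation}
where $\dot x(s)=F_{u(s)}(x(s))$. This follows from $\DD\Phi F_v-F_v\circ\Phi=\Delta v$.

Call $(x,u)$ \emph{regular} if $x\in\inte M$ and $u$ is continuous near each impact time of $x$. Each $\sigma^u_m$ is then $C^1$ near $x$. If $t$ is not an impact time, $\DD\varphi^u_t(x)$ is a product of fundamental matrices and saltation matrices. These are invertible by Assumption~\ref{a:trans} and the invertibility of $R$. These matrices, and hence $\dd\sigma^u_m(x)$, converge when the inputs converge in $L^1$ on a sufficiently long interval and uniformly near the impact times. Slightly scaled Fej\'er means give such an approximation by trigonometric inputs. Consequently,
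\begin{equation}
\label{eq:regular}
\rank\big(\dd\sigma^u_1(x),\dots,\dd\sigma^u_m(x)\big)\le d
\end{equation}
for every regular pair and every $m$.

The rank $d$ is attained in every mode. Indeed, by analyticity one trigonometric input attains it on a dense open subset of some mode. From any other mode, use the zero input to reach this set, continue with that input, and approximate as above.

For each $j$, we can therefore fix a trigonometric input $u^{(j)}$ and a set $I_j$ of $d$ indices such that
\[
\Sigma=(\sigma^{u^{(j)}}_i)_{i\in I_j},\qquad\Omega=\dd\Sigma_1\wedge\dots\wedge\dd\Sigma_d
\]
satisfy $\Omega\not\equiv0$ on $M^{(j)}$. By transversality, $\Sigma$ extends analytically to a neighborhood of $M$. We choose the collars inside this neighborhood. Each $\hat M^{(j)}$ is connected, so $\{\Omega\ne0\}$ is open and dense in $\hat M$.

\subsection{Proof of Lemma~\ref{lem:rank}}
\begin{proof}
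Say that a $C^1$ function $\gamma$ on an open subset of $\hat M$ is \emph{dependent} if $\dd\gamma\wedge\Omega=0$. Any $d+1$ dependent functions have linearly dependent differentials where $\Omega\ne0$, and hence everywhere on their common domain. It suffices to show that guard functions are dependent.

(i) We first show that $\dd\sigma^u_i(x)\wedge\Omega(x)=0$ for all regular pairs. The argument is of the type used for universal inputs \cite{sussmann79}. Take $x_0\in\inte M^{(j)}$ with $\Omega(x_0)\neq0$. Choose $t_0$ after all the impacts indexed by $I_j$, such that $X_0=\varphi^{u^{(j)}}_{t_0}$ sends $x_0$ into $\inte M^{(j)}$.

Let $u$ be trigonometric, and consider the input that equals $u^{(j)}$ before $t_0$ and $u(\cdot-t_0)$ afterwards. Near $x_0$, its impact times include the components of $\Sigma$ and all the functions $t_0+\sigma^u_i\circ X_0$. By \eqref{eq:regular}, $\dd(\sigma^u_i\circ X_0)$ lies in the span of the $\dd\Sigma_l$. Since $X_0$ is a local diffeomorphism, at each point near $X_0(x_0)$ all the covectors $\dd\sigma^u_i$ lie in one $d$-dimensional space that does not depend on $u$. This applies to $u^{(j)}$ too, so $\dd\sigma^u_i\wedge\Omega=0$ there. Analyticity extends the identity to $\inte M^{(j)}$, and approximation extends it to all regular pairs.

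(ii) Next, $g$ and the components of $\Sigma\circ\psi^v_t$ and $\Sigma\circ\Phi$ are dependent, for every constant input $v$. For $g$, this follows by analytic continuation from $g=-\sigma^0_1$ on $W\cap\inte M$.

For $x\in\inte M$ and small $t>0$, the function $t+\Sigma_l(\psi^v_t(x))$ is an impact time for a concatenated input. By (i), the analytic form $\dd_x(\Sigma_l\circ\psi^v_t)\wedge\Omega$ vanishes on an open set of pairs $(t,x)$. It therefore vanishes on the whole flow domain, which is connected in each mode.

Likewise, near $(0,z)$ with $z\in G$, the form $\dd_x(\Sigma_l\circ\psi^0_t\circ\Phi)\wedge\Omega$ is analytic in $(t,x)$. It vanishes where $0<-g(x)<t$, because $\psi^0_t\circ\Phi=\varphi^0_t$ there. So it vanishes at $t=0$ near $z$, and then on all of $W$.

(iii) Let $X$ be a local diffeomorphism such that the components of $\Sigma\circ X$ are dependent, and let $\gamma$ be dependent. On the dense set where $\Omega\circ X\ne0$, the covector $\dd(\gamma\circ X)$ is a combination of the $\dd(\Sigma_l\circ X)$. Hence $\gamma\circ X$ is dependent. With (ii), this shows that guard functions are dependent for piecewise constant inputs. The general case follows because flows converge locally in $C^1$ when inputs converge in $L^1$.
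\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
We may assume that $O\subset M^{(j_0)}$. Put $I=I_{j_0}$ and $\bar u=\lambda u^{(j_0)}$, and let $m>\max I$. The numbers $m$ and $\lambda$ are chosen in step (iii). Write $\sigma_i=\sigma^{\bar u}_i$ and $\sigma_0=0$.

(i) We compute the response of the $m$-th impact time to the input. For $0\le i<m$, let $x_i(t)$ be the arc of the execution from $x$ between $\sigma_i(x)$ and $\sigma_{i+1}(x)$. Let $\hat\sigma_i(t,y)$ be the time of the $(m-i)$-th impact under $\bar u$, starting from $y$ at time $t$. Define the row vectors
\[
\Lambda_i(x,t)=\dd_y\hat\sigma_i(t,y)\,B(y)\big|_{y=x_i(t)}.
\]
They are analytic in $(x,t,\lambda)$ and continue analytically slightly beyond the ends of the arcs. Put $\Lambda_m=0$ and $\mathcal J_i=\Lambda_{i-1}-\Lambda_i$.

Along an execution with input $\bar u+\vartheta\zeta$, the functions $\hat\sigma_i$ join continuously at the impacts. The resulting function of time starts at $\sigma_m(x)$, ends at $\sigma_m^{\bar u+\vartheta\zeta}(x)$, and has derivative $\vartheta\,\dd_y\hat\sigma_iB\zeta$. Therefore
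\[
\partial_\vartheta\sigma_m^{\bar u+\vartheta\zeta}(x)\big|_{\vartheta=0}
=\sum_{i=0}^{m-1}\int_{\sigma_i(x)}^{\sigma_{i+1}(x)}\Lambda_i(x,t)\zeta(t)\,\dd t .
\]
Its differential in $x$ is
\begin{equation}
\label{eq:tilt}
\sum_{i=0}^{m-1}\int_{\sigma_i}^{\sigma_{i+1}}\!\dd_x(\Lambda_i\zeta)\,\dd t
+\sum_{i=1}^m\mathcal J_i(x,\sigma_i)\zeta(\sigma_i)\,\dd\sigma_i .
\end{equation}
Let $\mathcal T(x)$ be the linear space of the covectors \eqref{eq:tilt}, as $\zeta$ ranges over smooth compactly supported functions. We must find $x$ with $\dim\mathcal T(x)\ge d$.

(ii) Shrink $O$ to a small ball, so that for small $\lambda$ each $\mathcal J_i$ is analytic on the product of $O$ and an open interval containing $\sigma_i(O)$. We claim that if $\mathcal J_i\not\equiv0$, then $\dd\sigma_i(x)\in\mathcal T(x)$ on a dense open subset of $O$.

Concentrating $\zeta$ inside an arc shows that $\dd_x(\Lambda_i(x,t)e)\in\mathcal T(x)$ for all $e\in\RR^p$ and all $t$ in that arc. The same holds for all $t$-derivatives, up to the ends of the arc. Thus the first sum in \eqref{eq:tilt} always lies in $\mathcal T(x)$. Taking $\zeta$ supported near $\sigma_i$ then gives $\mathcal J_i(x,\sigma_i)e\,\dd\sigma_i\in\mathcal T(x)$.

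Choose $e$ with $\mathcal J_ie\not\equiv0$. Let $l$ be least such that $a(x)=(\partial_t^l\mathcal J_i)(x,\sigma_i(x))e$ is not identically zero. If $l=0$, we have just shown that $a\,\dd\sigma_i\in\mathcal T(x)$. If $l\ge1$, differentiating $(\partial_t^{l-1}\mathcal J_i)(x,\sigma_i(x))e=0$ gives
\[
a\,\dd\sigma_i=-\dd_x\big(\partial_t^{l-1}\mathcal J_i(x,t)e\big)\big|_{t=\sigma_i(x)}\in\mathcal T(x).
\]
Since $a$ is analytic, the claim follows.

(iii) Let $z_l(y)$ be the $l$-th unforced impact point from $y\in\inte M$. Then $\Theta(z_l(y))=\Theta(y)+\sigma^0_l(y)$. Assumption~\ref{a:cycle} gives $\DD z_l(y)\to0$, so $\dd\sigma^0_l(y)\to-\dd\Theta(y)$.

By Assumption~\ref{a:prc} and \eqref{eq:mismatch}, the set $\{g>0\}$ contains in each mode a point $y$ with $\dd\Theta(\Phi(y))\Delta(y)\ne0$. This set is connected in each mode. Hence there is $l_0$ such that, for $l\ge l_0$, the analytic function $(\dd\sigma^0_l\circ\Phi)\Delta$ does not vanish identically on any nonempty open subset of $\{g>0\}$. Fix $m\ge l_0+\max I$ such that the $m$-th impact from $M^{(j_0)}$ is on $G^{(j)}$.

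For $\lambda=0$ and $i\in I$, equation \eqref{eq:Phi} gives $x_i(t)=\Phi(x_{i-1}(t))$ and $\hat\sigma_{i-1}(t,y)=t+\sigma^0_{m-i}(\Phi(y))$ near the $i$-th impact. Thus
\[
\mathcal J_i(x,t)=\dd\sigma^0_{m-i}(\Phi(y))\,\Delta(y)\big|_{y=x_{i-1}(t)} .
\]
The points $y$ fill a neighborhood of a point of $G$, so $\mathcal J_i\not\equiv0$. By continuity, this remains true for small $\lambda$.

The form $\bigwedge_{i\in I}\dd\sigma_i$ is analytic in $(x,\lambda)$ and equals $\Omega$ at $\lambda=1$. So there are arbitrarily small $\lambda>0$ for which it is nonzero on a dense open subset of $O$. Fix such a $\lambda$. By (ii), there is $x_0\in O$ at which $\mathcal T(x_0)$ contains $d$ independent covectors. Choosing $\zeta_1,\dots,\zeta_d$ that produce them completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
By taking direct sums, we may assume that $f$ is scalar. Extend it smoothly to $\hat M$. We use the gluing order only through $\Delta=O(|g|^{k-1})$, so the case $k=\infty$ follows by using arbitrarily large finite $k$. On $K_1$, the time between impacts is bounded below. Hence there is $m_0$ with $\sigma^u_{m_0+1}\ge T+1$ on $K$ for all $u$.

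Fix $\beta\in(0,1/2)$, put $L=k+4n+1+m_0$, and let $h>0$ be small. Constants below do not depend on $h$, the input, the times, or the initial state. There are four steps: (i) a smooth linear equation, (ii) its accuracy, (iii) approximation of its solutions, and (iv) Galerkin projection.

(i) Choose $\kappa,\kappa_1\in C_c^\infty(\hat M;[0,1])$ with $\kappa=1$ near $K_1$ and $\kappa_1=1$ near $\supp\kappa$. Replace $F_v$ by $\kappa_1F_v$, extended by zero to each copy of $\RR^n$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\chi_h=\chi(g/h)$ on $W$ and $\chi_h=0$ elsewhere on $\hat M$. The functions
\[
f_h=\kappa(1-\chi_h)f,\qquad\varrho_v=\kappa\,L_{F_v}\chi_h
\]
are smooth, and $\varrho_v$ is supported in the compact set $\supp\kappa\cap W^+\subset W$.

For $0\le s\le t\le T$ and $0\le i\le m_0$, consider
\begin{equation}
\label{eq:pde}
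-\partial_sy_i=L_{F_{u(s)}}y_i-h^{-\beta}(1-\kappa)y_i+\varrho_{u(s)}\,y_{i+1}\circ\Phi,
\end{equation}
with $y_i=f_h$ at $s=t$ and $y_{m_0+1}=0$. The right-hand side is affine in $u(s)$. Integration along characteristics gives
\begin{equation}
\label{eq:dyson}
y_i(s,x)=\sum_{m=0}^{m_0-i}\int_{s<t_1<\dots<t_m<t}\mathcal I(x)\,\dd t_1\cdots\dd t_m,
\end{equation}
where
\[
\mathcal I(x)=\ee^{-h^{-\beta}\nu(x)}f_h(x(t))\prod_{l=1}^m\varrho_{u(t_l)}(x(t_l^-)).
\]
Here $x(\cdot)$ is the scheduled trajectory from $x$, and $\nu(x)$ is the integral of $1-\kappa$ along it. We put $\mathcal I=0$ if a jump is undefined. The $y_i$ are supported in $\supp\kappa_1$. Each derivative of $\mathcal I$ costs at most a factor $C/h$, so
\begin{equation}
\label{eq:derivatives}
\|y_i(s,\cdot)\|_{C^r}\le C_rh^{-m_0-r}\qquad\text{for all }r.
\end{equation}

(ii) We show that
\begin{equation}
\label{eq:accuracy}
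|y_0(0,x)-U^u_tf(x)|\le Ch^k,\qquad x\in K.
\end{equation}
Given depths $\ell_1,\ell_2,\ldots\in[0,h]$, let the \emph{delayed execution} make its $i$-th jump, by $\Phi$, when $g$ reaches $\ell_i$. Let $t_i'$ be its jump times and $t_i$ the true impact times. We claim, for $i\le m_0+1$, that $t_i'-t_i=O(h)$ and that the arcs following the $i$-th jumps differ by $O(h^k)$ at equal times. Arcs are continued slightly past their ends for this comparison.

The initial arcs coincide. Suppose that the claim holds before the $i$-th jump. Uniform transversality shows that the delayed arc cannot reach $G$ before $t_i-Ch$, and that it has passed $g=h$ by $t_i+Ch$. So $t_i'-t_i=O(h)$. Now move the first $i$ jump times linearly from the true ones to the delayed ones. All jump points stay within $O(h)$ of $G$, where $\Delta=O(h^{k-1})$. By \eqref{eq:move}, the next arc moves by $O(h^k)$, which proves the claim.

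In particular, up to time $T$ the delayed execution stays in $\{\kappa=1\}$ and jumps at most $m_0$ times. If both executions have jumped equally often by time $t$, their outputs differ by $O(h^k)$. Otherwise, $t$ lies between some $t_i$ and $t_i'$, and the execution that has not yet jumped has $|g|=O(h)$. Let it jump at time $t$. This changes its output by $O(h^k)$, because $f-f\circ\Phi$ vanishes to infinite order on $G$. The comparison by \eqref{eq:move} then applies again.

Finally, choose the depths independently with distribution function $\chi(\cdot/h)$. A trajectory that enters $W^+$ stays there until it jumps, and $g$ is nondecreasing along it. So $\varrho_{u(t_l)}(x(t_l^-))$ is the conditional density of the $l$-th jump time. Likewise, $1-\chi_h(x(t))$ is the conditional probability of no further jump by time $t$. Thus \eqref{eq:dyson} identifies $y_0(0,x)$ with the expected delayed output, and \eqref{eq:accuracy} follows.

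(iii) We construct a space $V_0$, independent of $u,s,t,i$, with
\begin{equation}
\label{eq:V0}
\begin{aligned}
&\dim V_0\le Ch^{-2n\beta-(1+\beta)(d+\beta)},\\
&\dist_{L^2}(y_i(s,\cdot),V_0)\le Ch^L.
\end{aligned}
\end{equation}
Distance to a subspace is a seminorm, so by \eqref{eq:dyson} it suffices to approximate every integrand $\mathcal I$ uniformly to within $Ch^L$. Cover $\supp\kappa_1$ by $O(h^{-2n\beta})$ disjoint cubes of side $h^{2\beta}$, and fix one of them, $Q$. Integrands with $\sup_Q|\mathcal I|\le h^L$ are approximated by zero on $Q$. Call the others \emph{active}.

An active integrand has a point $x_*\in Q$ with $\mathcal I(x_*)\ne0$ and $\nu(x_*)=O(h^\beta\log(1/h))$. Each arc of the trajectory from $x_*$ ends in $\supp\kappa$, and the trajectory spends time at most $\nu(x_*)$ outside that set. It therefore stays within $o(1)$ of $\supp\kappa$. Its jump points lie in $\supp\kappa\cap W^+$. So there is a ball $\mathcal B\supset Q$, concentric with $Q$ and of radius independent of $h$ and of the integrand, whose trajectories stay in $\{\kappa_1=1\}$ and jump in a fixed compact subset of $W$.

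The functions $\gamma_l(x)=g(x(t_l^-))$ are thus guard functions of the original system, uniformly bounded in every $C^r(\mathcal B)$. If $\chi_h(x(t))$ is not constant on $Q$, some endpoint lies in the compact set $\supp\kappa_1\cap W^+$. The same then holds for $\gamma_{m+1}(x)=g(x(t))$, if the fixed radius of $\mathcal B$ is small enough. On $Q$ we have
\begin{equation}
\label{eq:active}
\mathcal I=h^{-m}a\,\ee^{-h^{-\beta}\nu}\Big(1-\chi\Big(\frac{\gamma_{m+1}}h\Big)\Big)\prod_{l=1}^m\chi'\Big(\frac{\gamma_l}h\Big),
\end{equation}
or the same formula with the factor containing $\gamma_{m+1}$ replaced by a constant in $[0,1]$. The functions $a$ and $\nu\ge0$ are uniformly bounded in every $C^r(\mathcal B)$.

Let $\mathcal G$ be the family of all these guard functions, over all integrands active on $Q$. Fix an integer $r$ with $\beta r\ge L+1+m_0$. Consider their Taylor polynomials of degree less than $r$ at the center of $Q$. These form a bounded set, whose span has dimension $n'$ bounded in terms of $n$ and $r$. Choose $\gamma^{(1)},\dots,\gamma^{(n')}\in\mathcal G$ whose polynomials have a determinant, in this span, of at least half the supremum in absolute value. By Cramer's rule and Taylor's theorem, every $\gamma\in\mathcal G$ satisfies
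\[
\gamma=\sum_lc_l\gamma^{(l)}+O(h^{2\beta r})\ \text{ on }Q,\qquad|c_l|\le2.
\]
By Lemma~\ref{lem:rank}, the map $(\gamma^{(1)},\dots,\gamma^{(n')})$ has rank at most $d$ on $\mathcal B$. Apply Proposition~\ref{prop:yomdin} with $\eta=h^{1+\beta}$, noting that $n/r\le\beta$ and $2\beta r\ge1+\beta$. Taking preimages, we partition $Q$ into $O(h^{-(1+\beta)(d+\beta)})$ Borel cells, on each of which every $\gamma\in\mathcal G$ varies by $O(h^{1+\beta})$. If $n'=0$, one cell suffices.

On a cell with base point $\bar x$, the quantities
\[
h^{-\beta}(\nu-\nu(\bar x)),\qquad h^{-1}(\gamma_l-\gamma_l(\bar x))
\]
are $O(h^\beta)$. Expand \eqref{eq:active} in these quantities up to degree $r-1$. The coefficients are bounded apart from the factor $h^{-m}$, because $\nu(\bar x)\ge0$. The error is $O(h^{\beta r-m})$. Next replace $a$, $\nu$, and the $\gamma_l$ by their Taylor polynomials of degree less than $r$. This adds an error $O(h^{2\beta r-1-m})$. So on each cell, $\mathcal I$ is within $Ch^L$ of a polynomial of degree at most $r^2$. The space $V_0$ of such piecewise polynomials, vanishing outside the cubes, satisfies \eqref{eq:V0}.

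(iv) Let $\mathcal S$ be the Fourier projection onto frequencies of modulus at most $h^{-2}$, in each copy of $\RR^n$. Put $V=\mathcal SV_0$, and let $\Pi$ be the $L^2$-orthogonal projection onto $V$. Functions $w$ in the range of $\mathcal S$ are smooth and satisfy, in the Sobolev norm of order $n$,
\begin{equation}
\label{eq:inverse}
\|w\|_{H^n}\le Ch^{-2n}\|w\|_{L^2}.
\end{equation}
By \eqref{eq:derivatives}, $\|y_i-\mathcal Sy_i\|_{H^n}\le C_rh^{r-2n-m_0}$ for all $r\ge n$. By \eqref{eq:V0}, $\|\mathcal Sy_i-\Pi y_i\|_{L^2}\le Ch^L$. Hence
\begin{equation}
\label{eq:consistency}
\|y_i-\Pi y_i\|_{H^n}\le Ch^{L-2n}.
\end{equation}

Let $\hat y_i\in V$ solve \eqref{eq:pde} with $\Pi$ applied to the right-hand side and to the terminal value. Integration by parts gives
\[
\langle L_{F_v}w-h^{-\beta}(1-\kappa)w,\,w\rangle\le C\|w\|_{L^2}^2,
\]
and a change of variables gives $\|\varrho_v\,w\circ\Phi\|_{L^2}\le Ch^{-1}\|w\|_{L^2}$. The differences $w_i=\Pi y_i-\hat y_i$ have zero terminal values. They solve the projected equation with a forcing term, whose $L^2$ norm is $O(h^{L-2n-1})$ by \eqref{eq:consistency}. Gronwall's inequality yields
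\[
\sup_s\|w_i\|_{L^2}\le Ch^{-1}\sup_s\|w_{i+1}\|_{L^2}+Ch^{L-2n-1}.
\]
Since $w_{m_0+1}=0$, we get $\|w_0\|_{L^2}\le Ch^{L-2n-1-m_0}$. Now \eqref{eq:inverse}, \eqref{eq:consistency}, and the embedding $H^n\subset L^\infty$ give $\|y_0-\hat y_0\|_\infty\le Ch^k$.

Choose a real basis of $V$, and let $A_0^\top+\sum_lv_lA_l^\top$ be the matrix of the projected right-hand side on $V^{m_0+1}$. Let $E(x)$ represent evaluation of the zeroth component at $x$, and let $\mathsf C$ be the coefficient row of $(\Pi f_h,\dots,\Pi f_h)$. None of these depends on $t$ or $u$. Along \eqref{eq:model}, the pairing of $\mathbf z(s)$ with the coefficients of $\hat y(s)$ is constant. Hence $\mathsf C\mathbf z(t)=\hat y_0(0,x)$.

By \eqref{eq:accuracy}, this bilinear model has error $O(h^k)$. Its dimension is at most $(m_0+1)\dim V_0$. Taking $\beta$ small and $h$ a small multiple of $\varepsilon^{1/k}$ proves the theorem.
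\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(i) We first choose a family of phases. Take $j$ such that $\Delta_0\not\equiv0$ on $G^{(j)}$. Then $\Delta_0\ne0$ on a dense open subset of $G^{(j)}$.

For the first statement, take $x_0\in\inte K\cap\inte M$, $m$, and $u_\vartheta$ from Lemma~\ref{lem:tilt}, and put $r=d$ and $\theta=1$. For the second, take any such $x_0$ and any $m$ for which the $m$-th impact is on $G^{(j)}$. Put $r=1$, $u_\vartheta=0$, and $\theta=1+\vartheta$. In both cases,
\[
S(x,\vartheta)=\theta\,\sigma_m^{u_\vartheta}(x)
\]
has a mixed Hessian of rank $r$ at $(x_0,0)$.

The map from the initial state to the $m$-th impact point is a submersion into $G^{(j)}$. After moving $x_0$ slightly, we may assume that this point $z$ satisfies $\Delta_0(z)\ne0$. Since $f$ is an immersion, one of its components, again written $f$, satisfies $\dd f(R(z))\Delta_0(z)\ne0$. Choose times $t_-<\sigma_m^{u_0}(x_0)<t_+$ close to each other, and set $T_0=t_+$. From now on, $(x,\vartheta)$ is close to $(x_0,0)$.

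(ii) We compute a $k$-th derivative of the output. Let $u$ equal $u_\vartheta$ before $t_-$ and be smooth on $[t_-,t_+]$, with $t(x)=\sigma^u_m(x)\in(t_-,t_+)$. For $s\in[t_-,t_+]$, put $x(s)=\psi^u_{t_-,s}(\varphi^{u_\vartheta}_{t_-}(x))$ and
\[
\gamma(x,s)=g(x(s)),\qquad Y(x,s)=f\big(\psi^u_{s,t_+}(\Phi(x(s)))\big).
\]
Then $y(x):=U^u_{t_+}f(x)=Y(x,t(x))$ and $\gamma(x,t(x))=0$. By \eqref{eq:move},
\[
\partial_sY=\gamma^{k-1}q\,u(s),\qquad q=\dd f\,\DD\psi^u_{s,t_+}\Delta_0(x(s)).
\]
Let $\partial$ be the derivative in $x$ along a fixed vector $\xi$. For $l<k-1$, the function $\partial_s\partial^lY$ vanishes at $s=t(x)$. By induction, $\partial^ly=(\partial^lY)(x,t(x))$ for $l\le k-1$. Differentiating once more, with $\partial t=-\partial\gamma/(1+L_Bg\,u)$, gives
\begin{equation}
\label{eq:kth}
\partial^ky=\partial^kY-(k-1)!\,(\partial\gamma)^k\frac{q\,u}{1+L_Bg\,u}.
\end{equation}
The right-hand side is evaluated at $s=t(x)$.

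(iii) We now add an oscillation. For $e\in\RR^p$, a small amplitude $a>0$, and $\alpha\in\{0,-\pi/2\}$, let
\[
u(s)=u_\vartheta(s)+a\cos(\theta s/h+\alpha)\,e\quad\text{on }[t_-,t_+],
\]
and let $u=u_\vartheta$ elsewhere. This is an admissible input. Denote its output by $y_\alpha$, and that of $u_\vartheta$ by $\bar y$. Constants below are independent of $a$, $h$, $x$, and $\vartheta$.

The primitive of $u-u_\vartheta$ is $O(ah)$. Integration by parts and Gronwall's inequality show that $\psi^u-\psi^{u_\vartheta}=O(ah)$. The same holds for the spatial derivatives up to order $k$, since the variational equations are again affine in the input. By transversality, $t(x)=\sigma+O(ah)$, where $\sigma=\sigma_m^{u_\vartheta}(x)$. Thus
\[
u(t(x))=u_\vartheta(\sigma)+a\cos(S/h+\alpha)\,e+O(a^2+ah).
\]
The other quantities in \eqref{eq:kth} are uniformly Lipschitz in $s$, so they differ from their values for $u_\vartheta$ by $O(ah)$. Consequently,
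\begin{equation}
\label{eq:ripple}
\partial^k(y_\alpha-\bar y)=aA\cos(S/h+\alpha)+O(a^2+ah),
\end{equation}
where
\[
A(x,\vartheta)=-(k-1)!\,(\partial\gamma)^k\,\DD_v\Big[\frac{q\,v}{1+L_Bg\,v}\Big]_{v=u_\vartheta(\sigma)}e
\]
is computed along the execution for $u_\vartheta$.

For $t_+$ close enough to the impact time, $q\ne0$ at $(x_0,0)$. The map $v\mapsto v/(1+L_Bg\,v)$ is a local diffeomorphism, because its denominator is positive. Also, $\dd_x\gamma$ is a nonzero multiple of $\dd_xS\ne0$. We can therefore choose $e$ and $\xi$ so that $A\ne0$ and $0<|\partial S|<1$ at $(x_0,0)$.

(iv) It remains to count dimensions. Put
\[
\Xi_\vartheta=(y_0-\bar y)+\ii(y_{-\pi/2}-\bar y),
\]
and let $\delta_hw(x)=w(x+h\xi)-w(x)$. The quotient $h^{-k}\delta_h^kw(x)$ is the average of $\partial^kw(x+h(s_1+\dots+s_k)\xi)$ over $[0,1]^k$. So \eqref{eq:ripple} gives
\[
\frac{\delta_h^k\Xi_\vartheta}{ah^k}=A'\ee^{\ii S/h}+O(a+h),\quad
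A'=A\Big(\int_0^1\ee^{\ii s\partial S}\dd s\Big)^k,
\]
and $A'(x_0,0)\ne0$. Choose neighborhoods $O$ and $O'$ as in Proposition~\ref{prop:hormander}, with the closure of $O$ in $\inte K$ and $|A'/A'(x_0,0)-1|\le1/4$ on $O\times O'$. Normalize the measure of $O$ to one.

Let $V\subset L^2(K)$ be a finite-dimensional space within $\varepsilon$ of all outputs. Let $V'$ be the complex span of the restrictions to $O$ of $\delta_h^kV$. Then $\dim V'\le\dim V$, and for every $\vartheta\in O'$,
\[
\dist_{L^2(O)}(\ee^{\ii S/h},V')\le\frac14+C(a+h)+\frac{C\varepsilon}{ah^k}.
\]
Fix $a$ with $Ca\le1/12$, and put $h=(12C\varepsilon/a)^{1/k}$. For small $\varepsilon$, the right-hand side is at most $1/2$. The projection of $\ee^{\ii S/h}$ onto $V'$ then has squared norm at least $3/4$. With an orthonormal basis $(w_l)$ of $V'$, Proposition~\ref{prop:hormander} gives
\[
\frac34|O'|\le\sum_l\int_{O'}|\langle w_l,\ee^{\ii S/h}\rangle|^2\,\dd\vartheta\le C'h^r\dim V .
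\]
Hence $\dim V\ge c\,\varepsilon^{-r/k}$, which proves both statements.
\end{proof}

\end{document}
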